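\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,array,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\begin{document}

\title{The Gaussian CEO Problem with Privacy Constraints Has No Closed Form for Four Comparable Agents and a Strong Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the rate-distortion-leakage region of the scalar Gaussian Chief Executive Officer (CEO) problem has a closed form when the eavesdropper has side information. We assume a strong eavesdropper: her signal-to-noise ratio (SNR) is at least the total SNR of the agents she does not tap under quadratic distortion, and more than twice that total under log-loss. For unconstrained compression rates, we derive inner and outer bounds that differ only in the constant multiplying one term. This term vanishes exactly when the leakage budgets can be realized, up to time sharing and limits, by tight fusion frames with a common frame bound. If among some four agents each SNR is less than the sum of the other three, we obtain infinitely many corners in the leakage-distortion trade-off. The region is then not definable in any o-minimal structure, and no finite-letter extension of the Berger-Tung inner bound is tight. For five or more identical agents, the bounds give the exact trade-off on an interval of total leakage.
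\end{abstract}

\begin{IEEEkeywords}
Eavesdropper, fusion frames, o-minimality, privacy leakage, the CEO problem.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} the Chief Executive Officer (CEO) problem \cite{berger}, several agents hold noisy copies of a hidden source, and each describes its copy to a decoder over a separate link. In the version with privacy constraints, an eavesdropper (Eve) taps one link and combines the message with her own side information (SI). The agents do not know which link she will choose, so every link has a leakage budget. A sensor network that reports over exposed radio links is a typical example.

\subsection{Related Works}
Without Eve, the Gaussian problem has a closed-form solution for any number of agents, under quadratic distortion \cite{oohama,ptr} and under log-loss \cite{cw,ugur}. Naghibi, Salimi, and Skoglund \cite{nss} added Eve to the two-agent problem. They found the quadratic Gaussian region when she has no SI, and a layered inner bound when she has SI. Yachongka, Yagi, and Ochiai \cite{yyo} found the log-loss region without SI. With SI, they derived an outer bound that does not meet the inner bound in general, and they list both this case and the extension to more agents as open.

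Our results involve tight fusion frames \cite{ckl}, that is, orthogonal projections with a weighted sum equal to a multiple of the identity. Their optimality among subspace measurements for linear estimation is studied in \cite{kpcl}. Kruglyak, Rabanovich, and Samo\u{\i}lenko \cite{krs} determined which multiples of the identity are sums of $m$ projections; see \cite{blr} for prescribed ranks and \cite{moy} for four weighted projections. Dykema, Paulsen, and Prakash \cite{dpp} used \cite{krs} to show that a set of quantum correlations is not closed. The idea of probing a convex set with sums of projections comes from their work.

In information theory, the closest result in spirit is due to Wydaeghe \cite{wyd}. He constructs large Gaussian relay and interference networks whose capacities encode relations among projections and are uncomputable. His converse, like ours, extracts projections from arbitrary codes. O-minimality has been applied to a capacity problem in \cite{onebit}. We treat an existing source coding model with as few as four agents, and we make no claim about computability.

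\subsection{Motivations}
The Gaussian regions in \cite[Theorem 5]{yyo} and \cite[Theorem 3]{nss} are given by finitely many logarithmic inequalities with one real parameter per agent. It is natural to look for a similar formula when Eve has SI. We ask the prior question: \emph{does such a formula exist?}

There is a reason for doubt that is specific to this privacy constraint. Leakage is measured on the hidden source, so an agent can reveal a coordinate of its observation perfectly at finite cost. Moreover, that cost is concave in the precision delivered. Each agent therefore prefers to reveal a subspace completely and to conceal its complement. The decoder prefers equal precision in all directions. Both preferences are met exactly when the subspaces form a tight fusion frame, and the existence of such a frame is an arithmetic question. The difficulty is to prove that nonlinear codes of arbitrary length are subject to the same arithmetic.

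\subsection{Main Contributions}
All of the following results assume a strong Eve (Definition \ref{def-strong}). The bounds concern the leakage-distortion trade-off at unconstrained compression rates.
\begin{itemize}
\item We show that the optimal distortion exceeds an explicit function of the leakage budgets by an amount that is, up to a constant factor, a defect measuring the failure of a tight fusion frame to exist (Theorem \ref{th-main}). For quadratic distortion, our condition on Eve cannot be weakened (Proposition \ref{prop-sharp}).
\item If four of the agents are comparable, the trade-off has infinitely many corners. Hence the full rate-distortion-leakage region has no closed form in the sense of Section \ref{sec-prelim}, and no finite-letter Berger-Tung bound is tight (Theorem \ref{th-four}). The single-letter bound already fails for three comparable agents (Corollary \ref{cor-three}).
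\item For $m\ge5$ identical agents, we find the exact trade-off on an interval of total leakage. We also find it for all but an exponentially small fraction, in $m$, of the individual budgets (Theorem \ref{th-identical}).
\end{itemize}

Logarithms are natural and $[1:m]=\{1,\ldots,m\}$. A projection is a real symmetric idempotent matrix. For a possibly random vector or matrix $V$, $\|V\|^2$ is the expected sum of its squared entries, and $\mmse(X|U)=\|X-\E[X|U]\|^2$.

Section \ref{sec-model} formulates the problem and Section \ref{sec-bounds} states the bounds. Section \ref{sec-results} draws the consequences, and Section \ref{sec-end} concludes. The longer proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec-model}
\subsection{System Model}
There are $m\ge2$ agents. The source, the observations, and the SI are i.i.d. copies of
\begin{align*}
X\sim\mathcal N(0,1),\quad Y_k=X+N_k,\quad Z=X+N_Z,
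\end{align*}
where $N_k\sim\mathcal N(0,1/a_k)$, $N_Z\sim\mathcal N(0,1/s)$, and $X$ are independent. Thus $a_k>0$ and $s>0$ are SNRs. Put
\begin{align*}
A=\textstyle\sum_k a_k,\qquad b_k=A-a_k,\qquad b=\max_k b_k .
\end{align*}
Agent $k$ sends $J_k=f_k(Y_k^n)\in\mathcal J_k$, and the decoder forms $\hat X^n$ from $J=(J_1,\ldots,J_m)$. The distortion $d^{(n)}$ is the time average of either $(x-\hat x)^2$ or the log-loss $-\log\hat x(x)$. In the latter case $\hat x$ is a probability density.

\subsection{Problem Formulation}
\begin{Definition}
The rate-distortion-leakage region $\mathcal R$ consists of the tuples $(R,L,D)\in\mathbb R_+^m\times\mathbb R_+^m\times\mathbb R$ such that, for every $\delta>0$ and all large $n$, some code satisfies, for all $k$,
\begin{align*}
\log|\mathcal J_k|&\le n(R_k+\delta),\\
I(X^n;J_k|Z^n)&\le n(L_k+\delta),\\
\E[d^{(n)}(X^n,\hat X^n)]&\le D+\delta .
\end{align*}
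\end{Definition}

Link $k$ never leaks more than
\begin{align*}
\ell_k=I(X;Y_k|Z)=\frac12\log\Big(1+\frac{a_k}{1+s}\Big)
\end{align*}
per symbol. We therefore write $L_k=\lambda_k\ell_k$ with $\lambda\in[0,1]^m$, and define
\begin{align*}
D_\infty(\lambda)=\inf\{D:(R,(\lambda_k\ell_k)_k,D)\in\mathcal R\text{ for some }R\}.
\end{align*}

\begin{Definition}\label{def-strong}
Eve is \emph{strong} if $s\ge b$ in the quadratic case, and if $s>2b$ in the log-loss case. The agents in a set $\cK$ are \emph{comparable} if $a_k<A_\cK/2$ for all $k\in\cK$, where $A_\cK=\sum_{k\in\cK}a_k$.
\end{Definition}

For identical agents, the case $s=b$ measures what the other agents would jointly learn by overhearing a message. To treat both distortions together, let
\begin{align*}
\varphi(x)=\frac1{1+x}\qquad\text{or}\qquad\varphi(x)=\frac12\log\frac{2\pi e}{1+x},
\end{align*}
respectively. This is the least distortion given a Gaussian observation of SNR $x$.

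\subsection{Relation to Previous Works}
\begin{Definition}
The $n$-letter Berger-Tung distortion $D_n(\lambda)$ is the infimum of $\E[d^{(n)}(X^n,\hat X^n(U_1,\ldots,U_m,Q))]$ subject to
\begin{align*}
I(X^n;U_k|Z^n,Q)\le n\lambda_k\ell_k,\quad k\in[1:m].
\end{align*}
Here $Q$ is a finite time-sharing variable. The $U_k$ are produced separately by arbitrary test channels $P_{U_k|Y_k^nQ}$ with standard Borel alphabets.
\end{Definition}

When $s\ge b$ and the rates are unconstrained, the layered inner bound of \cite{nss,yyo} reduces to $D_1$. Indeed, the lower bound on $L_1$ in \cite[Theorem 2]{yyo}, with first layer $V_1$, can be rewritten as
\begin{align*}
I(X;U_1|Z,Q)+I(U_1;Z|V_1,Q)-I(U_1;U_2|V_1,Q).
\end{align*}
Since $Y_2$ is stochastically degraded with respect to $Z$, this is at least $I(X;U_1|Z,Q)$. The choice $V_k=U_k$ attains this value on both links and meets the sum constraint. The same comparison holds with $(U_2,\ldots,U_m)$ in place of $U_2$, and for blocks.

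\section{Inner and Outer Bounds for a Strong Eavesdropper}\label{sec-bounds}
Consider random tuples $(P_1,\ldots,P_m)$ of $n\times n$ projections that take finitely many values, and write $S=\sum_ka_kP_k$. For $\gamma\in[0,A]$, let
\begin{align*}
\Phi_n(\lambda,\gamma)=\inf\Big\{\tfrac1n\|S-\gamma I\|^2:\E\tr P_k=n\lambda_k\ \forall k\Big\}
\end{align*}
and $\Phi_\infty=\inf_n\Phi_n$. With $a\cdot\lambda=\sum_ka_k\lambda_k$, the \emph{frame defect} is
\begin{align*}
\Delta_n(\lambda)=\Phi_n(\lambda,a\cdot\lambda).
\end{align*}
It is the least variance of a random eigenvalue of $S$ when the mean ranks are prescribed.

\begin{Theorem}\label{th-main}
Suppose that Eve is strong. There is $c>0$, depending only on $a_1,\ldots,a_m$, $s$, and the distortion measure, such that for all $\lambda\in[0,1]^m$ and $n\in\{1,2,\ldots,\infty\}$,
\begin{align}
\varphi(a\cdot\lambda)+c\,\Delta_n(\lambda)\le D_n(\lambda)\le\varphi(a\cdot\lambda)+\Delta_n(\lambda).\label{eq-main}
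\end{align}
\end{Theorem}
\begin{proof}
See Appendices \ref{app-main} and \ref{app-key}. For the inner bound, agent $k$ sends a fine quantization of $P_kY_k^n$. For the outer bound, Eve simulates the untapped agents and averages the decoder's output. A variance inequality shows that the resulting estimates cannot all be poor if the decoder is good. The remainder terms of that inequality control the distance of the code from a tight fusion frame, uniformly in the blocklength.
\end{proof}

\begin{Proposition}\label{prop-sharp}
If $s<b$, then $D_\infty(\lambda)<\varphi(a\cdot\lambda)$ for some $\lambda$.
\end{Proposition}
\begin{proof}
Say $s<b_1$. Let $U_k$ be a finite quantization of $Y_k$, and put $U'=(U_2,\ldots,U_m)$. Agents $k\ge2$ send $U_k^n$. Agent 1 sends a Slepian-Wolf index of rate $H(U_1|U')+\delta$. Fano's inequality gives $H(J_1|X^n)\ge nH(U_1|X)-o(n)$, so
\begin{align*}
I(X^n;J_1|Z^n)&\le I(X^n;J_1)\\
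&\le n(I(X;U_1|U')+\delta)+o(n).
\end{align*}
As the quantizers are refined, the distortion tends to $\varphi(A)$, while $I(X;U_1|U')$ tends to $\frac12\log(1+\frac{a_1}{1+b_1})<\ell_1$. Hence $D_\infty(\lambda_1,1,\ldots,1)\le\varphi(A)$ for some $\lambda_1<1$.
\end{proof}

\section{Statement of Results on the Shape of the Region}\label{sec-results}
\subsection{Preliminaries}\label{sec-prelim}
We say that a set has a \emph{closed form} if it is definable, with real constants, in some o-minimal expansion of the real field \cite{vdd}. By Wilkie's theorem \cite{wilkie}, this covers every set described by finitely many real variables, quantifiers, and inequalities built from arithmetic, $\exp$, and $\log$. It includes \cite[Theorem 5]{yyo}, log-determinant programs of any fixed size, and their closed convex hulls. It need not cover formulas that range over integers or over auxiliary variables with unbounded alphabets. We use one fact: a definable function on an interval is differentiable outside a finite set \cite[Ch. 7]{vdd}.

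Fix a nonempty set $\cK$ of active agents. For $\gamma\in[0,A_\cK]$, let
\begin{align*}
\mathsf D_n(\gamma)=\inf\{D_n(\lambda):a\cdot\lambda=\gamma,\ \lambda_k=0\text{ for }k\notin\cK\}.
\end{align*}
This is the least distortion for a given weighted sum of leakage rates. It is convex by time sharing. Call $x$ a \emph{frame bound} if $\sum_{k\in\cK}a_kP_k=xI$ for some projections in some finite dimension. Let $\Sigma$ be the closure of the set of frame bounds; it contains $0$ and $A_\cK$. Put
\begin{align*}
\gamma_-=\max(\Sigma\cap[0,\gamma]),\qquad\gamma_+=\min(\Sigma\cap[\gamma,A_\cK]).
\end{align*}

\begin{Theorem}\label{th-gap}
If Eve is strong, then
\begin{align*}
c(\gamma-\gamma_-)(\gamma_+-\gamma)&\le\mathsf D_\infty(\gamma)-\varphi(\gamma)\\
&\le(\gamma-\gamma_-)(\gamma_+-\gamma).
\end{align*}
In particular, $\mathsf D_\infty(\gamma)=\varphi(\gamma)$ if and only if $\gamma\in\Sigma$. For finite $n$, we have $\mathsf D_n(\gamma)>\varphi(\gamma)$ outside the finite set
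\begin{align*}
\Gamma_n=\Big\{\tfrac1n\textstyle\sum_{k\in\cK}a_kr_k:\ r_k\in\{0,\ldots,n\}\Big\}.
\end{align*}
\end{Theorem}
\begin{proof}
See Appendix \ref{app-gap}, where the least defect at level $\gamma$ is computed exactly.
\end{proof}

\subsection{Three and Four Comparable Agents}
\begin{Corollary}\label{cor-three}
If Eve is strong and $\cK$ consists of three comparable agents, then at $\gamma=A_\cK/2$,
\begin{align*}
\mathsf D_\infty(\gamma)=\mathsf D_2(\gamma)=\varphi(\gamma)<\mathsf D_1(\gamma).
\end{align*}
\end{Corollary}
\begin{proof}
The three SNRs are the sides of a triangle, so $\sum_{k\in\cK}a_k(\cos2\phi_k,\sin2\phi_k)=0$ for some angles $\phi_k$. The projections onto the lines at these angles in $\mathbb R^2$ satisfy $S=\gamma I$. On the other hand, $\gamma\notin\Gamma_1$ by comparability. Apply Theorems \ref{th-main} and \ref{th-gap}.
\end{proof}

For example, take $m=3$, $a_k=1$, $s=2$, $\lambda_k=1/2$, and quadratic distortion. Three lines at $60^\circ$ attain the optimal distortion $0.4$. With the same budgets, rotating the roles of a fully revealing agent, an agent with a Gaussian test channel, and a silent agent gives $1/(2\sqrt3-1)\approx0.406$. The gain is small, but no single-letter auxiliaries, Gaussian or otherwise, attain $0.4$.

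The next theorem answers the question in the introduction.

\begin{Theorem}\label{th-four}
Suppose that Eve is strong and $\cK$ consists of four comparable agents, where $m\ge4$. Then:
\begin{enumerate}
\item $\mathsf D_\infty$ has infinitely many corners.
\item The region $\mathcal R$ has no closed form.
\item For each finite $n$, $\mathsf D_n(\gamma)>\mathsf D_\infty(\gamma)$ for infinitely many $\gamma$.
\end{enumerate}
\end{Theorem}
\begin{proof}
By Lemma \ref{lem-four} in Appendix \ref{app-four}, $\Sigma$ is infinite and accumulates only at $A_\cK/2$. Let $x\in(0,A_\cK)$ be an isolated point of $\Sigma$. By Theorem \ref{th-gap}, $\mathsf D_\infty-\varphi$ vanishes at $x$ and is at least a positive multiple of $|\gamma-x|$ nearby. Hence $\mathsf D_\infty$ is not differentiable at $x$, which proves 1).

The function $\mathsf D_\infty$ is obtained from $\mathcal R$ by linear constraints, a projection, and an infimum. It would therefore be definable if $\mathcal R$ were, contradicting 1). Finally, 3) holds on $\Sigma\setminus\Gamma_n$.
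\end{proof}

\subsection{Tight Bounds for Identical Agents}
Now let $a_k=a_0$ and $\ell_k=\ell$ for all $k$, and take $\cK=[1:m]$. Then $\mathsf D_\infty(a_0\kappa)$ is the least distortion when $\sum_kL_k\le\kappa\ell$.

We use the following result of \cite{krs}. Let $\Sigma_m$ be the set of $\kappa$ for which $\kappa I$ is a sum of $m$ orthogonal projections on a nonzero complex Hilbert space. Then $\Sigma_2=\{0,1,2\}$, $\Sigma_3=\{0,1,\frac32,2,3\}$, and for $m\ge4$,
\begin{align*}
\Sigma_m=\Lambda_m\cup[\beta_m,m-\beta_m]\cup(m-\Lambda_m).
\end{align*}
Here $\beta_m=(m-\sqrt{m^2-4m})/2$, and $\Lambda_m$ is the union of the forward orbits of $0$ and $1$ under $x\mapsto1+1/(m-1-x)$. Both orbits increase to $\beta_m$. Every rational point of $\Sigma_m$ is realized in finite dimension. For instance,
\begin{align*}
\Sigma_4=\{2\}\cup\{2\pm2/j:\ j=1,2,\ldots\}.
\end{align*}

\begin{Theorem}\label{th-identical}
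Suppose that Eve is strong and the agents are identical.
\begin{enumerate}
\item For $\kappa\in[0,m]$, $\mathsf D_\infty(a_0\kappa)=\varphi(a_0\kappa)$ if and only if $\kappa\in\Sigma_m$. For $m\ge5$, this includes the nondegenerate interval $[\beta_m,m-\beta_m]$.
\item If $\kappa\in\Sigma_m$ is irrational, then $\mathsf D_n(a_0\kappa)>\mathsf D_\infty(a_0\kappa)$ for every finite $n$.
\item If $\sum_k\lambda_k(1-\lambda_k)\ge3$, then $D_\infty(\lambda)=\varphi(a_0\sum_k\lambda_k)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Complex projections become real ones in twice the dimension. Since $\Sigma_m$ is the closure of its rational points, $\Sigma=a_0\Sigma_m$. Parts 1) and 2) now follow from Theorem \ref{th-gap}. Part 3) is proved in Appendix \ref{app-major}.
\end{proof}

For $\lambda$ uniform on $[0,1]^m$, the sum in 3) has independent bounded terms and mean $m/6$. The condition thus fails only on a set whose volume is exponentially small in $m$.

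\section{Conclusions and Open Problems}\label{sec-end}
Against a strong Eve, the Gaussian CEO problem inherits the arithmetic of sums of projections. This gives exact trade-offs wherever tight fusion frames exist, and it rules out a closed form once four agents are comparable. Several questions are not settled here.
\begin{itemize}
\item Does the region have a closed form for two or three agents?
\item In the gaps of $\Sigma$, we determine the excess distortion only up to a constant factor. What is its exact value?
\item Does Theorem \ref{th-main} hold under log-loss for $b\le s\le2b$? For $s<b$, binning must enter the answer.
\item Do infinitely many corners remain when the compression rates are fixed and finite?
\end{itemize}

\appendices
\section{Proof of Theorem \ref{th-main}}\label{app-main}
In this appendix and the next, we omit the superscript $n$ from vectors.

\subsection{Achievability}
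Take a random tuple as in the definition of $\Delta_n(\lambda)$, and let $Q$ index its values. After conjugating each value by an orthogonal matrix, we may assume that $S$ is diagonal. Put $U_k=P_kY_k$. Then
\begin{align*}
I(X;U_k|Z,Q)=\ell_k\E\tr P_k=n\lambda_k\ell_k .
\end{align*}
The posterior of $X$ is Gaussian with diagonal covariance $(I+S)^{-1}$, so the distortion is $\frac1n\E\tr\varphi(S)$. We have $\varphi''\le2$ and $\frac1n\E\tr S=a\cdot\lambda$. Taylor's formula at $a\cdot\lambda$ gives the upper bound for finite $n$.

For $D_\infty$, replace $U_k$ by a finite quantization, which cannot increase the leakage. Along nested quantizers that generate the Borel sets, the mean squared error of each coordinate converges by the martingale convergence theorem. Under log-loss, output the Gaussian density centered at the conditional mean, with that error as its variance. Repeating this code, with the values of $Q$ in the right proportions, proves the bound.

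\subsection{Three Lemmas}
\begin{Lemma}\label{lem-phi}
For $\gamma\in[0,A]$ and $n\le\infty$, $\Phi_n(\cdot,\gamma)$ is convex, and
\begin{align}
|\Phi_n(\lambda,\gamma)-\Phi_n(\mu,\gamma)|\le2A\textstyle\sum_ka_k|\lambda_k-\mu_k|.\label{eq-lip}
\end{align}
If $n<\infty$, $0\preceq M_k\preceq I$, and $\tr M_k=n\mu_k$, then
\begin{align}
n\Phi_n(\mu,\gamma)\le{}&\|\textstyle\sum_ka_kM_k-\gamma I\|^2\nonumber\\
&+\textstyle\sum_ka_k^2\tr(M_k-M_k^2).\label{eq-round}
\end{align}
\end{Lemma}
\begin{proof}
Convexity follows by mixing. For $n=\infty$, first repeat the matrices along the diagonal to reach a common dimension.

To change one mean rank, replace $P_k$ by $I$ or by $0$ with a suitable probability. The new sum $S'$ differs from $S$ by a semidefinite matrix, and $S'+S-2\gamma I$ has operator norm at most $2A$. The objective changes by $\frac1n\E\tr[(S'-S)(S'+S-2\gamma I)]$, which gives \eqref{eq-lip}.

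For \eqref{eq-round}, let $P_k$ project onto the eigenspaces of $M_k$ with eigenvalues above a uniform threshold in $[0,1]$, drawn independently for each $k$. Then $\E P_k=M_k$ and $\|P_k-M_k\|^2=\tr(M_k-M_k^2)$, and the cross terms vanish.
\end{proof}

From now on we allow randomized encoders $J_k=f_k(Y_k,\omega_k)$ with standard Borel alphabets, where the seeds $\omega_k$ are independent of each other and of everything else. We also allow $X\sim\mathcal N(0,I/p)$ with $p\ge1$; our model has $p=1$. Let $Z_t$ be $X$ plus independent $\mathcal N(0,I/t)$ noise, and let $Z_0$ be constant. For given $k$ and $t$, put
\begin{align*}
\tilde Y&=Y_k-\E[Y_k|Z_t],& \hat Y&=\E[\tilde Y|J_k,Z_t],\\
v&=\frac1{a_k}+\frac1{p+t},& \rho^2&=\frac{a_k}{p+t+a_k}=1-\frac1{a_kv},
\end{align*}
and define
\begin{align*}
M_k(t)=\E[\hat Y\hat Y^{\mathsf T}]/v=\E[\tilde Y\hat Y^{\mathsf T}]/v .
\end{align*}
Since $\tilde Y$ has covariance $vI$, we have $0\preceq M_k(t)\preceq I$.

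\begin{Lemma}\label{lem-leak}
Let $p=1$, and let $T_k^*$ have density
\begin{align*}
\frac{a_k}{2\ell_k(1+t)(1+t+a_k)},\qquad t\ge s .
\end{align*}
Then $I(X;J_k|Z)=\ell_k\,\E\tr M_k(T_k^*)$.
\end{Lemma}
\begin{proof}
Let $U$ be $J_k$ or $J$. Apply the I-MMSE formula \cite{gsv} to both terms of $I(U;Z_t)=I(X;Z_t)-I(X;Z_t|U)$. By data processing and lower semicontinuity, $I(U;Z_t)\to I(U;X)<\infty$ as $t\to\infty$. Hence, for $t_0\ge0$,
\begin{align}
I(X;U|Z_{t_0})=\frac12\int_{t_0}^\infty\!\Big[\frac n{1+t}-\mmse(X|U,Z_t)\Big]dt.\label{eq-immse}
\end{align}
We have $\E[X|J_k,Z_t]-\E[X|Z_t]=\rho^2\hat Y$. So for $U=J_k$ the integrand is
\begin{align*}
\rho^4v\tr M_k(t)=\frac{a_k\tr M_k(t)}{(1+t)(1+t+a_k)} .
\end{align*}
Taking $t_0=s$ proves the lemma.
\end{proof}

The next lemma is the core of the converse. It is proved in Appendix \ref{app-key}.

\begin{Lemma}\label{lem-key}
Let $T_k\ge b_k$ be real random variables such that, for some $\eta>0$,
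\begin{align}
(j+1)\,\E[(b_k/T_k)^j]\le1-\eta,\quad j\in[1:m-1].\label{eq-mom}
\end{align}
Let $\tau\ge p$ satisfy $\Pr(T_k\le\tau)\ge\frac12$ for all $k$, and put $\mu_k=\frac1n\E\tr M_k(T_k)$. Then, for all $\gamma\in[0,A]$,
\begin{align*}
\frac{\mmse(X|J)}n\ge\frac1{p+\gamma}+\frac{\gamma-a\cdot\mu+c_0\Phi_n(\mu,\gamma)}{(p+\gamma)^2},
\end{align*}
where $c_0>0$ depends only on $a_1,\ldots,a_m$, $\eta$, and $\tau$.
\end{Lemma}

\subsection{Converse}
Let $p=1$. Consider a randomized code of length $n$ with distortion $D$, and put $\mu_k=I(X;J_k|Z)/(n\ell_k)$. We show that, for all $\gamma\in[0,A]$,
\begin{align}
D\ge\varphi(\gamma)+|\varphi'(\gamma)|\big[\gamma-a\cdot\mu+c_1\Phi_n(\mu,\gamma)\big],\label{eq-block}
\end{align}
where $c_1>0$ does not depend on $n$, $\gamma$, or the code.

\medskip\noindent\emph{i) Analysis of Quadratic Distortion:} We have $T_k^*\ge s\ge b_k$. The density of $\theta=b_k/T_k^*$ is proportional to
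\begin{align*}
\frac{\mathbf 1\{\theta\le b_k/s\}}{(\theta+b_k)((1+a_k)\theta+b_k)} .
\end{align*}
It is nonincreasing and nonconstant on $(0,1)$. Chebyshev's integral inequality gives $\E\theta^j<1/(j+1)$ for $j\ge1$, so \eqref{eq-mom} holds with $T_k=T_k^*$ and some $\eta>0$. Lemmas \ref{lem-leak} and \ref{lem-key} yield \eqref{eq-block}.

\medskip\noindent\emph{ii) Analysis of Log-Loss:} As in \cite{cw}, $nD\ge h(X|J)$. By \eqref{eq-immse} with $U=J$ and $t_0=0$,
\begin{align}
D\ge\varphi(\gamma)+\frac12\int_0^\infty\!\Big[\frac{\mmse(X|J,Z_u)}n-\frac1{1+u+\gamma}\Big]du.\label{eq-ll}
\end{align}
We apply Lemma \ref{lem-key} for each $u$, choosing $T_k$ so that $u+T_k$ has the law of $T_k^*$ on average. Put
\begin{align*}
s_1=\frac{s+2b}2,\quad\xi_0=\frac{1+s_1}{1+s},\quad\xi=\frac{1+\gamma}{1+u+\gamma}.
\end{align*}
Since $m\ge2$, we have $\gamma\le A\le2b<s_1<s$. For $0<y\le1$, define $q_k(y)\ge s$ by
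\begin{align*}
y=\Pr(T_k^*>q_k(y))=\frac{\log(1+a_k/(1+q_k(y)))}{\log(1+a_k/(1+s))}.
\end{align*}
Concavity of the logarithm gives $1+q_k(y)\ge(1+s)/y$. Choose
\begin{align*}
T_k=\begin{cases}q_k(\xi/\xi_0)-u,&\xi\le\xi_0,\\ T_k^*-u,&\xi>\xi_0.\end{cases}
\end{align*}
In the first case, $T_k\ge(s_1-\gamma)/\xi+\gamma\ge s_1$. In the second, $u\le(1+s_1)(1/\xi_0-1)=s-s_1$, so again $T_k\ge s_1$. Thus $b_k/T_k\le b/s_1<\frac12$, and \eqref{eq-mom} holds with $\eta=1-2b/s_1$. In the second case, the single value $\tau=1+\max_kq_k(\frac12)$ works for all $u$.

Given $Z_u=z$, the centered source is $\mathcal N(0,I/(1+u))$, and its mean can be absorbed into the encoders. So Lemma \ref{lem-key} applies with $p=1+u$. Two observations of SNRs $u$ and $t$ with independent noises are equivalent to $Z_{u+t}$. Hence the conditional matrices at level $t$ average over $z$ to the original $M_k(u+t)$.

Let $\mu_k(\xi)=\frac1n\E\tr M_k(u+T_k)$. By Lemma \ref{lem-leak}, $\mu(\xi)=\mu$ for $\xi>\xi_0$, and $\int_0^{\xi_0}\mu(\xi)d\xi=\xi_0\mu$. Average Lemma \ref{lem-key} over $z$, using the convexity of $\Phi_n$ for $\xi>\xi_0$ and dropping $\Phi_n$ otherwise. The integrand in \eqref{eq-ll} is then at least
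\begin{align*}
\frac{\gamma-a\cdot\mu(\xi)+c_0\mathbf 1\{\xi>\xi_0\}\Phi_n(\mu,\gamma)}{(1+u+\gamma)^2}.
\end{align*}
Finally, $\frac12(1+u+\gamma)^{-2}du=|\varphi'(\gamma)|\,|d\xi|$. This proves \eqref{eq-block} with $c_1=(1-\xi_0)c_0$.

\medskip\noindent\emph{iii) Completion of the Proof:} Decrease $c_1$ so that $c_1\le1/(2A)$, and take $\gamma=a\cdot\lambda$. By Lemma \ref{lem-phi}, the bracket in \eqref{eq-block} is convex, continuous, and nonincreasing in each $\mu_k$. At $\mu=\lambda$ it equals $c_1\Delta_n(\lambda)$.

For finite $n$, apply \eqref{eq-block} to each value of $Q$ and average. For $D_\infty$, replace $\Phi_n$ by $\Phi_\infty\le\Phi_n$, use $\mu_k\le\min\{1,\lambda_k+\delta/\ell_k\}$, and let $\delta\downarrow0$. In both cases, the lower bound in \eqref{eq-main} holds with $c=c_1|\varphi'(A)|$. \qed

\section{Proof of Lemma \ref{lem-key}}\label{app-key}
We use Mehler's formula in the following form. Suppose that $(V,V')$ consists of i.i.d. Gaussian pairs with correlation $\varrho\ge0$. Then $\E[\,\cdot\,|V']$ maps the Hermite components of degree $i$ in $V$ to those in $V'$, and multiplies their norms by $\varrho^i$. Step iii) adapts Hoeffding's variance drop argument \cite{hoeffding}, known in information theory from \cite{abbn,mb}.

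\medskip\noindent\emph{i) Decomposition of the Estimate:} Put
\begin{align*}
H=(p+\gamma)\E[X|J],\qquad B_k=a_k\E[HN_k^{\mathsf T}],
\end{align*}
and $B=\sum_kB_k$. The Gaussian vector $pX-\sum_ka_kN_k$ is uncorrelated with every $Y_j$, and is therefore independent of $H$. Hence $B=p\,\E[HX^{\mathsf T}]$.

Let $\zeta_k=(N_k,\omega_k)$. The Hoeffding decomposition, conditionally on $X$, writes $H$ as an orthogonal sum $\sum_{\cS\subseteq[1:m]}H_\cS$. Here $H_\cS$ is a function of $X$ and $(\zeta_j)_{j\in\cS}$, and it has mean zero in each of these $\zeta_j$ separately. Put $\sigma^2=\sum_{|\cS|\ge2}\|H_\cS\|^2$. Expanding $\|H-(p+\gamma)X\|^2$ gives
\begin{align}
(p+\gamma)^2&\mmse(X|J)=n(p+2\gamma)-2\tr B\nonumber\\
&+\|H_\emptyset-\gamma X\|^2+\|H-H_\emptyset\|^2.\label{eq-expand}
\end{align}

\medskip\noindent\emph{ii) Simulation by Eve:} Fix $k$ and $t\ge b_k$, and let $\theta=b_k/t\le1$. For $j\ne k$, split $N_j=N_j'+N_j''$ into independent Gaussian parts with variances $\theta/a_j$ and $(1-\theta)/a_j$ per coordinate. Let
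\begin{align*}
G=(G_j)_{j\ne k},\qquad G_j=X+N_j'.
\end{align*}
The statistic $\sum_{j\ne k}a_jG_j/b_k$ is sufficient for $X$ and has SNR $t$. So $G$ may replace $Z_t$ in the definitions of $\tilde Y$, $\hat Y$, and $M_k(t)$. Define
\begin{align}
\tilde H&=\E[H|X,\zeta_k,G]-\E[H|G],\label{eq-htilde}\\
W&=\tilde H-\E[\tilde H|X,G].\nonumber
\end{align}
Since $Y_j=G_j+N_j''$ for $j\ne k$, the vector $\tilde H$ is a function of $(J_k,G)$.

The vector $\tilde Y$ is uncorrelated with $Y_j$ for $j\ne k$, and its covariance with $Y_k$ is $vI$. The same is true of $a_kvN_k$, so their difference is independent of $H$. Also, $\tilde Y$ is a function of $(X,\zeta_k,G)$ that is independent of $G$. Therefore
\begin{align*}
\E[\tilde H\hat Y^{\mathsf T}]=\E[\tilde H\tilde Y^{\mathsf T}]=\E[H\tilde Y^{\mathsf T}]=vB_k .
\end{align*}
It follows that
\begin{align}
\frac{\|\tilde H\|^2}{a_kv}=2\tr B_k-a_k\tr M_k(t)+\frac{\|\tilde H-a_k\hat Y\|^2}{a_kv}.\label{eq-square}
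\end{align}

\medskip\noindent\emph{iii) Upper Bound on $W$:} The terms with $k\notin\cS$ cancel in $W$, and those with $k\in\cS$ have mean zero given $(X,G)$. Hence
\begin{align*}
W=\sum_{\cS\ni k}\E[H_\cS\,|\,X,\zeta_k,(N_j')_{j\ne k}].
\end{align*}
These summands are orthogonal, and the one for $\cS=\{k\}$ is $H_{\{k\}}$. The correlation between $N_j$ and $N_j'$ is $\sqrt\theta$. So each $j\in\cS\setminus\{k\}$ multiplies the squared norm of the summand by at most $\theta$. Thus
\begin{align}
\|W\|^2\le\sum_{\cS\ni k}\theta^{|\cS|-1}\|H_\cS\|^2,\qquad\|W-H_{\{k\}}\|\le\sigma.\label{eq-wup}
\end{align}
Write $\langle\cdot\rangle_k$ for the average of a quantity belonging to agent $k$ over $t$ distributed as $T_k$. By \eqref{eq-mom}, $\sum_{k\in\cS}\langle\theta^{|\cS|-1}\rangle_k\le1-\eta$ when $|\cS|\ge2$. Summing \eqref{eq-wup}, we get
\begin{align}
\|H-H_\emptyset\|^2\ge\eta\sigma^2+\textstyle\sum_k\langle\|W\|^2\rangle_k.\label{eq-drop}
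\end{align}

\medskip\noindent\emph{iv) Lower Bound on $W$:} Let $\tilde X=X-\E[X|G]$, so that $\tilde Y=\tilde X+N_k$. The pair $(\tilde X,\tilde Y)$ is independent of $G$ and has correlation $\rho$. Write
\begin{align*}
\tilde H=K\tilde Y+r,\qquad K=\E[\tilde H\tilde Y^{\mathsf T}|G]/v .
\end{align*}
The matrix $K$ is a function of $G$, and $\E K=B_k$. Given $G$, the remainder $r$ is a function of $(\tilde Y,\omega_k)$ orthogonal to all affine functions of $\tilde Y$. By Mehler's formula,
\begin{align*}
\E[\tilde H|X,G]=K\tilde X+\E[r|X,G]
\end{align*}
has squared norm at most $\rho^2\|K\tilde Y\|^2+\rho^4\|r\|^2$. Since $1-\rho^2=1/(a_kv)$, we obtain
\begin{align}
\|W\|^2&\ge\frac{\|\tilde H\|^2}{a_kv}+\rho^2(1-\rho^2)\|r\|^2,\label{eq-wlow}\\
\|W-KN_k\|&=\|r-\E[r|X,G]\|\le\|r\|.\label{eq-wk}
\end{align}
Combining \eqref{eq-expand}, \eqref{eq-drop}, \eqref{eq-wlow}, and \eqref{eq-square} cancels $\tr B$ and gives
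\begin{align}
(p+\gamma)^2\mmse(X|J)\ge n(p+2\gamma-a\cdot\mu)+\mathcal E,\label{eq-rem}
\end{align}
where
\begin{align*}
\mathcal E={}&\|H_\emptyset-\gamma X\|^2+\eta\sigma^2\\
&+\sum_k\Big\langle\rho^2(1-\rho^2)\|r\|^2+\frac{\|\tilde H-a_k\hat Y\|^2}{a_kv}\Big\rangle_k .
\end{align*}
It remains to prove $n\Phi_n(\mu,\gamma)\le C\mathcal E$. Below, $C$ denotes constants that depend only on $a_1,\ldots,a_m,\eta,\tau$.

\medskip\noindent\emph{v) The Estimate Is Nearly Linear:} Fix $k$. Since $\Pr(T_k\le\tau)\ge\frac12$, some $t\in[b_k,\tau]$ has $\rho^2(1-\rho^2)\|r\|^2\le2\mathcal E$. As $1\le p+t\le2\tau$, this gives $\|r\|^2\le C\mathcal E$. For this $t$, \eqref{eq-wup} and \eqref{eq-wk} give
\begin{align*}
\|KN_k-H_{\{k\}}\|\le\|r\|+\sigma .
\end{align*}
Now $H_{\{k\}}$ is a function of $(X,\zeta_k)$, and the best approximation of $KN_k$ by such a function is $\E[K|X]N_k$. Hence
\begin{align*}
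\|(K-\E[K|X])N_k\|\le\|r\|+\sigma .
\end{align*}
The squared maximal correlation between $G$ and $X$ is $t/(p+t)$. Applied to each entry of $K-B_k$, it gives
\begin{align*}
\|K-B_k\|^2\le(1+t/p)\,\|K-\E[K|X]\|^2 .
\end{align*}
Since $N_k$ is white and independent of $(X,G)$, the last three displays imply $\|H_{\{k\}}-B_kN_k\|^2\le C\mathcal E$.

Next, $BX$ is the projection of $H_\emptyset$ onto the linear functions of $X$. Therefore
\begin{align}
\|H_\emptyset-BX\|^2+\|B-\gamma I\|^2/p=\|H_\emptyset-\gamma X\|^2\le\mathcal E.\label{eq-b}
\end{align}
The nonlinear part $H^{\rm nl}=H-\sum_kB_kY_k$ thus satisfies
\begin{align*}
\|H^{\rm nl}\|^2&=\|H_\emptyset-BX\|^2+\sum_k\|H_{\{k\}}-B_kN_k\|^2+\sigma^2\\
&\le C\mathcal E .
\end{align*}

\medskip\noindent\emph{vi) The Encoders Are Nearly Projections:} Now let $t\ge b_k$ be arbitrary. The map $H\mapsto\tilde H$ in \eqref{eq-htilde} is an orthogonal projection in $L^2$. It sends $Y_k$ to $\tilde Y$, and $Y_j$ to $0$ for $j\ne k$. Hence $\|\tilde H-B_k\tilde Y\|\le\|H^{\rm nl}\|$. Since $1/v\le a_k$,
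\begin{align*}
\big\langle\|a_k\hat Y-B_k\tilde Y\|^2/v\big\rangle_k\le2a_k(\mathcal E+\|H^{\rm nl}\|^2)\le C\mathcal E .
\end{align*}
With $\bar M_k=\E M_k(T_k)$, the left-hand side equals
\begin{align*}
&a_k^2\tr\bar M_k-2a_k\tr(B_k\bar M_k)+\|B_k\|^2\\
&\qquad=a_k^2\tr(\bar M_k-\bar M_k^2)+\|a_k\bar M_k-B_k\|^2 .
\end{align*}
Both of the last terms are nonnegative, so each is at most $C\mathcal E$. Together with \eqref{eq-b}, this gives $\|\sum_ka_k\bar M_k-\gamma I\|^2\le C\mathcal E$. By \eqref{eq-round}, $n\Phi_n(\mu,\gamma)\le C\mathcal E$. Substituting into \eqref{eq-rem} completes the proof. \qed

\section{Sums of Projections}
\subsection{Proof of Theorem \ref{th-gap}}\label{app-gap}
If $\lambda_k=0$, then $P_k=0$ almost surely, so only the agents in $\cK$ matter. We show that
\begin{align}
\inf_{a\cdot\lambda=\gamma}\Delta_\infty(\lambda)=(\gamma-\gamma_-)(\gamma_+-\gamma).\label{eq-var}
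\end{align}
The lower bound uses the variational argument for frame potentials; compare \cite{cf} and \cite[Proposition 3.8]{dpp}.

Fix the dimension and the ranks, and choose projections that minimize $\tr S^2$. Conjugate $P_k$ by $e^{y\Omega}$, where $\Omega=P_kS-SP_k$ is skew-symmetric. The derivative of $\tr S^2$ at $y=0$ is $-2a_k\|\Omega\|^2$, so $\Omega=0$. Every eigenspace of $S$ is thus invariant under all $P_k$, and every eigenvalue of $S$ is a frame bound. None lies in $(\gamma_-,\gamma_+)$, so
\begin{align*}
\tr[(S-\gamma_-I)(S-\gamma_+I)]\ge0 .
\end{align*}
The ranks determine $\tr S$, so this inequality extends from the minimizer to all tuples. Taking expectations with $\frac1n\E\tr S=\gamma$ proves ``$\ge$'' in \eqref{eq-var}.

For the reverse inequality we may assume $0<\gamma<A_\cK$. The distribution on $\{\gamma_-,\gamma_+\}$ with mean $\gamma$ has variance $(\gamma-\gamma_-)(\gamma_+-\gamma)$. Approximate its atoms by frame bounds, and restore the mean by putting a vanishing mass on $0$ or $A_\cK$. Mixing the corresponding frames in a common dimension proves \eqref{eq-var}.

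For finite $n$, each tuple satisfies $\frac1n\tr(S-\gamma I)^2\ge(\frac1n\tr S-\gamma)^2$ and $\frac1n\tr S\in\Gamma_n$. Hence $\Delta_n(\lambda)\ge\operatorname{dist}(\gamma,\Gamma_n)^2$. All claims now follow from Theorem \ref{th-main}. \qed

\subsection{Four Weighted Projections}\label{app-four}
The following fact belongs to the known theory of four projections \cite{krs,moy}. We include a proof of the form that we need.

\begin{Lemma}\label{lem-four}
If $\cK$ consists of four comparable agents, then $\Sigma$ is infinite and its only accumulation point is $A_\cK/2$.
\end{Lemma}
\begin{proof}
Label the weights so that $a_1\le a_2\le a_3\le a_4$. By Jordan's lemma, two projections $P,P'$ split into common blocks of dimension one or two, and both have rank one on each two-dimensional block. For $0<\alpha\le\beta$, the matrix $\alpha P+\beta P'$ equals $0$, $\alpha$, $\beta$, or $\alpha+\beta$ on a one-dimensional block. On a two-dimensional block its eigenvalues are $x$ and $\alpha+\beta-x$. Every $x\in[0,\alpha]$ arises for some angle between two lines.

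Suppose that $E=a_1P_1+a_2P_2$ and $F=a_3P_3+a_4P_4$ satisfy $E+F=\gamma I$, with $\delta=A_\cK-2\gamma\ne0$. Consider the distinct joint eigenvalues $(x,y)$ of $E-\frac{a_1+a_2}2I$ and $F-\frac{a_3+a_4}2I$. Each has $x+y=-\delta/2$. Let
\begin{align*}
\mathcal V=\{0,\ \pm(a_1\pm a_2)/2,\ \pm(a_3\pm a_4)/2\}.
\end{align*}
If $x\notin\mathcal V$, then $-x$ also occurs as a first coordinate, and we join the two pairs by an edge. We do the same for second coordinates. The components of this graph are paths and cycles. Sum $x+y$ over a component with $j$ vertices, and note that matched coordinates cancel. A cycle would give $\delta=0$. A path gives $-j\delta/2\in\mathcal V+\mathcal V$. Hence the possible values of $\delta$ can accumulate only at $0$.

To construct infinitely many frame bounds, put $g=A_\cK/2-a_4\in(0,a_3]$ and $w=a_1+a_2$. For $\delta>0$, let $\gamma=(A_\cK-\delta)/2$. Let $E$ be diagonal, with entries forming an initial segment of
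\begin{align*}
0,\ w-\delta,\ \delta,\ w-2\delta,\ 2\delta,\ \ldots,
\end{align*}
and let $F=\gamma I-E$. Entries $2i$ and $2i+1$ of $E$ form an admissible block for $(a_1,a_2)$ if $i\delta\le a_1$. Entries $2i-1$ and $2i$ of $F$ sum to $a_3+a_4$, and the latter is $a_3-g+(i-\frac12)\delta$. So they form an admissible block for $(a_3,a_4)$ if $(i-\frac12)\delta\le g$. Fix any integer $j\ge1$.
\begin{itemize}
\item If $a_1\le g$, take $\delta=a_1/j$ and $2j$ entries. The only unpaired entries are $0$ and $a_2$, both in $E$.
\item If $g<a_1$, take $\delta=g/(j+\frac12)$ and $2j+1$ entries. The only unpaired entries are $0$ in $E$ and $a_4$ in $F$.
\end{itemize}
In both cases all blocks are admissible, so $\gamma$ is a frame bound. Different $j$ give different $\gamma$.
\end{proof}

\subsection{Proof of Part 3) of Theorem \ref{th-identical}}\label{app-major}
We use majorization, as in \cite{blr}. Let $\kappa=\sum_k\lambda_k$. The hypothesis implies $3\le\kappa\le m-3$. Write $\kappa=j+\kappa'$ with an integer $j$ and $\kappa'\in[2,3)$, so that $j+5\le m$. Let $\lambda^*$ have $j$ entries equal to $1$, five entries equal to $\kappa'/5$, and zeros elsewhere.

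Since $[2,3]\subset\Sigma_5$, we have $\Delta_\infty(\lambda^*)=0$. For rational $\kappa'$, use $j$ identity matrices and five projections summing to $\kappa'I$, assigned in a uniformly random order. The general case follows by continuity.

Let $\mathcal T\subseteq[1:m]$ have $j+i$ elements, where $1\le i\le4$. The hypothesis gives
\begin{align*}
3\le\sum_{k\in\mathcal T}(1-\lambda_k)+\sum_{k\notin\mathcal T}\lambda_k=j+i+\kappa-2\sum_{k\in\mathcal T}\lambda_k .
\end{align*}
Therefore
\begin{align*}
\sum_{k\in\mathcal T}\lambda_k\le j+\frac{i+\kappa'-3}2\le j+\frac{i\kappa'}5 .
\end{align*}
The last inequality is affine in each of $i$ and $\kappa'$, and it holds at the four corners of $[1,4]\times[2,3]$. For sets of other sizes, the corresponding inequality is trivial. So $\lambda$ is majorized by $\lambda^*$, and it is thus a convex combination of permutations of $\lambda^*$. Convexity of $\Phi_\infty(\cdot,a_0\kappa)$ gives $\Delta_\infty(\lambda)=0$, and Theorem \ref{th-main} applies. \qed

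\begin{thebibliography}{99}
\bibitem{berger} T. Berger, Z. Zhang, and H. Viswanathan, ``The CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 3, 1996.
\bibitem{oohama} Y. Oohama, ``Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 7, 2005.
\bibitem{ptr} V. Prabhakaran, D. Tse, and K. Ramchandran, ``Rate region of the quadratic Gaussian CEO problem,'' in \emph{Proc. IEEE ISIT}, 2004.
\bibitem{cw} T. A. Courtade and T. Weissman, ``Multiterminal source coding under logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 1, 2014.
\bibitem{ugur} Y. U\u{g}ur, I. E. Aguerri, and A. Zaidi, ``Vector Gaussian CEO problem under logarithmic loss and applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 7, 2020.
\bibitem{nss} F. Naghibi, S. Salimi, and M. Skoglund, ``The CEO problem with secrecy constraints,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 10, no. 6, 2015.
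\bibitem{yyo} V. Yachongka, H. Yagi, and H. Ochiai, ``Outer bounds on the CEO problem with privacy constraints,'' arXiv:2301.12526.
\bibitem{ckl} P. G. Casazza, G. Kutyniok, and S. Li, ``Fusion frames and distributed processing,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 25, 2008.
\bibitem{kpcl} G. Kutyniok, A. Pezeshki, R. Calderbank, and T. Liu, ``Robust dimension reduction, fusion frames, and Grassmannian packings,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 26, 2009.
\bibitem{krs} S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samo\u{\i}lenko, ``On sums of projections,'' \emph{Funct. Anal. Appl.}, vol. 36, no. 3, pp. 182--195, 2002.
\bibitem{blr} M. Bownik, K. Luoto, and E. Richmond, ``A combinatorial characterization of tight fusion frames,'' arXiv:1112.3060.
\bibitem{moy} Yu. Moskaleva, V. Ostrovskyi, and K. Yusenko, ``On quadruples of linearly connected projections and transitive systems of subspaces,'' \emph{Methods Funct. Anal. Topology}, vol. 13, no. 1, pp. 43--49, 2007.
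\bibitem{dpp} K. Dykema, V. I. Paulsen, and J. Prakash, ``Non-closure of the set of quantum correlations via graphs,'' \emph{Commun. Math. Phys.}, vol. 365, 2019.
\bibitem{wyd} R. Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{onebit} ``The capacity of a one-bit MIMO channel almost never has an exact expression: Non-analyticity in the power,'' arXiv:2612.27133.
\bibitem{vdd} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol. 9, no. 4, 1996.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
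\bibitem{hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol. 19, no. 3, 1948.
\bibitem{abbn} S. Artstein, K. Ball, F. Barthe, and A. Naor, ``Solution of Shannon's problem on the monotonicity of entropy,'' \emph{J. Amer. Math. Soc.}, vol. 17, no. 4, 2004.
\bibitem{mb} M. Madiman and A. Barron, ``Generalized entropy power inequalities and monotonicity properties of information,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 7, 2007.
\bibitem{cf} P. G. Casazza and M. Fickus, ``Minimizing fusion frame potential,'' \emph{Acta Appl. Math.}, vol. 107, 2009.
\end{thebibliography}

\end{document}
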